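# Reconciling Safety and Equilibrium Convergence in Opponent Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in a repeated game is δ-safe if, with probability at least $1-\delta$, its expected payoff is at least its security value in every round. We show that δ-safe players can learn a Nash equilibrium in every finite normal-form game with observed actions. Our learning rule uses only the player's own payoffs. It is δ-safe against all opponents whose strategies change by at most $L/\sqrt t$ in round $t$, for a given $L$. Against arbitrary opponents, it has vanishing average regret and a bounded total shortfall below the security value. In self-play, with probability at least $1-\delta$, every round is safe for every player and the strategies converge to an exact Nash equilibrium. For a fixed number of players, the average equilibrium gap falls below $\varepsilon$ after a number of rounds polynomial in the number of actions and $1/\varepsilon$. For learners that move at most a third as fast as the opponents they guard against, we characterize the equilibria that can be learned safely. Such learners can need a time exponential in the number of players, even when the game is known.

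## Introduction

A player that models its opponents can earn more than its security value, but a wrong model can make it earn less. Wang et al. (2011) controlled this risk by playing the best worst-case response to a confidence set of opponent strategies. Their guarantee is stronger than a bound on average payoff: against a stationary opponent, the strategy of each individual round is safe with high probability. They contrasted it with WoLF-IGA (Bowling and Veloso 2002) and AWESOME (Conitzer and Sandholm 2007), which converge in self-play but may use unsafe strategies. This leaves open whether the two properties are compatible. A safe learner must start with a maximin strategy and can leave it only as far as the behavior of the others permits. When all players learn, a move by one of them can make the strategy of another unsafe.

Earlier algorithms provide parts of what is needed. Powers, Shoham, and Vu (2007) and Chakraborty and Stone (2010) combine self-play guarantees with safety of the long-run average payoff. Uncoupled rules, which do not use the payoffs of other players, reach approximate equilibria by random search (Foster and Young 2006; Hart and Mas-Colell 2006), and exact equilibria in generic games (Germano and Lugosi 2007). The strategies that they try need not be safe. Bounded total risk can be combined with exploitation or with low regret (Even-Dar et al. 2008; Ganzfried and Sandholm 2015; Müller et al. 2025), and individual responses can be certified (Bernasconi-de-Luca et al. 2021; Li and Huang 2026), but these results do not give Nash convergence in general-sum games. Dynamics with constant regret in self-play (Liu, Farina, and Ozdaglar 2026) guarantee convergence of the empirical play to the coarse correlated equilibria. To our knowledge, no earlier rule is safe in every round and converges to Nash equilibrium in all finite games, even when the game is known to everybody.

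In this paper, we give such a rule, and it is uncoupled. It rests on three facts.

1. Every finite game has a path from maximin play to a Nash equilibrium along which all players are safe, with room for estimation error before the endpoint.
2. The path to an approximate equilibrium can be shortened to polynomial length when the number of players is fixed. In contrast, Lemke–Howson paths can be exponentially long with two players (Savani and von Stengel 2006).
3. A player that needs to tell the others something always has enough surplus to signal it safely.

For learners that move at most a third as fast as the opponents they guard against, we also prove two converses. They can learn exactly the equilibria at the ends of safe paths, and an exponential dependence on the number of players is unavoidable.

Several of our tools are classical. Following the equilibria of a deformed game is the method of the tracing procedure (Harsanyi 1975; Herings and Peeters 2010). Equilibria of cautious players were studied by Aghassi and Bertsimas (2006) and Ganzfried (2022). Yongacoglu et al. (2024) prove that paths to equilibrium exist under a different constraint, namely that best-responding players do not move. The view of uncoupled learning as communication is developed by Hart and Mansour (2010). Our lower bound embeds a long path in a game, in the spirit of Hirsch, Papadimitriou, and Vavasis (1989).

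## Safe Learning in Normal-Form Games

There are $n\ge2$ players. Player $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le m$ and a payoff $u_i$ with values in $[0,1]$, extended multilinearly to mixed profiles $\pi$. Its security value and its gap are

$$v_i=\max_{x}\min_{a_{-i}}u_i(x,a_{-i}),\qquad \mathrm{gap}_i(\pi)=\max_a u_i(a,\pi_{-i})-u_i(\pi).$$

A profile is a Nash equilibrium when $\mathrm{gap}(\pi)=\sum_i\mathrm{gap}_i(\pi)$ is zero. We use the $\ell_1$ norm, summed over players. Both $u_i$ and $\mathrm{gap}_i$ are 1-Lipschitz in this norm.

In round $t$, each player chooses a mixed strategy $\pi_i^t$ as a function of the past actions. The actions $a_i^t$ are drawn independently and observed by all. Mixed strategies are not observed.

An opponent $j$ is *$L$-gradual* if $\|\pi_j^{t+1}-\pi_j^t\|\le L/\sqrt t$ always holds, where $L\ge1$. It may otherwise react to the history in any way. Stationary opponents are gradual, and so are projected gradient learners with step sizes $O(1/\sqrt t)$, for a suitable $L$. A rule for player $i$ is *δ-safe* if, against all $L$-gradual opponents,

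$$\Pr\big(u_i(\pi^t)\ge v_i\text{ for all }t\big)\ge1-\delta.$$

A restriction on the opponents is necessary here, since unrestricted opponents can punish the first strategy that is not maximin. We call a play *slow* if $\|\pi_j^{t+1}-\pi_j^t\|\le L/(3\sqrt t)$ for all $j$ and $t$.

**Theorem 1.** *Given the action sets, $L\ge1$ and $\varepsilon,\delta\in(0,1)$, there is an uncoupled rule with the following properties in every game.*

*(a) The rule is δ-safe against $L$-gradual opponents.*

*(b) For every sequence of actions and every $T$,*

$$\sum_{t\le T}u_i(\pi_i^t,a_{-i}^t)\ \ge\ \max\Big\{Tv_i-3,\ \ \max_a\sum_{t\le T}u_i(a,a_{-i}^t)-o(T)\Big\},$$

*where the $o(T)$ term depends neither on the payoffs nor on the sequence.*

*(c) Against stationary opponents, $\pi_i^t$ converges to a best response with probability at least $1-\delta$.*

*(d) Suppose that all players use the rule with the same parameters. Then, with probability at least $1-\delta$, the play is slow, $u_i(\pi^t)\ge v_i$ for all $i$ and $t$, and $\pi^t$ converges to a Nash equilibrium. On the same event, $\frac1T\sum_{t\le T}\mathrm{gap}(\pi^t)\le\varepsilon$ for all $T\ge T^*$, where*

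$$T^*=\big(L\ln(e/\delta)\big)^{O(1)}\,(nm/\varepsilon)^{O(n\min\{m,n^2\})}.$$

The payoffs are arbitrary real numbers in $[0,1]$, and no genericity is assumed. The bound $T^*$ counts rounds of play and places no limit on computation. The rest of this section constructs the rule. The longer proofs follow the conclusions.

### Safe Paths to Equilibrium

A profile $\pi$ is *$r$-robust* if $u_i(\pi_i,y_{-i})\ge v_i$ for all $i$ and all $y_{-i}$ within distance $r$ of $\pi_{-i}$. A *safe path* is a continuous curve of profiles on $[0,1]$ that starts at a profile of maximin strategies and, on each interval $[0,s]$ with $s<1$, is $r$-robust for some $r>0$. The margin may vanish at the endpoint. This is necessary, because the only equilibrium of a game may pay just the security values without being maximin (Aumann and Maschler 1972).

Let each player fix any maximin strategy $x_i^*$ and add a symbol $\star$, meaning "play $x_i^*$", to its actions. A *state* $z$ gives each player a distribution on $\mathcal A_i\cup\{\star\}$. We write

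$$z_i=(1-\lambda_i)e_\star+\lambda_ip_i,\qquad \pi_i(z)=(1-\lambda_i)x_i^*+\lambda_ip_i,$$

where $p_i$ is a distribution on $\mathcal A_i$. The map $z\mapsto\pi(z)$ does not increase distances. Let $z^\star$ be the state with all $\lambda_i=0$, and write $\mathrm{gap}_i(z)$ for $\mathrm{gap}_i(\pi(z))$. A state is *θ-secure* if

$$\sum_{a\in\mathcal A_i}z_i(a)\big(u_i(a,\pi_{-i}(z))-v_i-\theta\big)\ge0\quad\text{for all }i.\tag{1}$$

Equivalently, each player has $\lambda_i=0$ or $u_i(p_i,\pi_{-i}(z))\ge v_i+\theta$. The profile of a θ-secure state is θ-robust.

**Lemma 1.** *There is a continuous semialgebraic curve $(z(s),\theta(s))$, $s\in[0,1]$, with $z(0)=z^\star$, $\theta(0)=2$, $\theta(1)=0$ and $\theta(s)>0$ for $s<1$, such that $z(s)$ is $\theta(s)$-secure and $\mathrm{gap}_i(z(s))\le\theta(s)$ for all $i$. In particular, every game has a safe path that ends at a Nash equilibrium.*

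The learners work on grids. For $\theta\le1$ a power of $1/2$, let $K=32nm/\theta$. Let $G_\theta$ consist of the states in which all $\lambda_i$ and $p_i(a)$ are multiples of $1/K$. These grids are nested. We round $z$ to $[z]\in G_\theta$ player by player, rounding $\lambda_i$ down and each $p_i(a)$ up or down in a fixed way that preserves their sum. Rounding preserves zero values of $\lambda_i$ and $p_i(a)$. It moves both $z$ and $(p_i,z_{-i})$ by at most $2nm/K=\theta/16$. Hence it turns a σ-secure state into a $(\sigma-\theta/16)$-secure one.

A *walk* is a sequence of states in which each step changes the strategy of at most one player. The left side of (1) is linear in each player's strategy. Therefore, if the states of a walk are θ-secure, so are the segments between them.

**Lemma 2.** *Given a continuous curve of $2\theta$-secure states from $z$ to $z'$, there is a walk in $G_\theta$ from $[z]$ to $[z']$ with steps of length at most $\theta/4$. Its states are $7\theta/4$-secure and within $\theta/8$ of the curve.*

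**Lemma 3.** *There is a walk of $7\theta/4$-secure states of $G_\theta$ from $z^\star$ to a state with all $\mathrm{gap}_i\le3\theta$. It has at most $H_\theta=(nm/\theta)^{O(n\min\{m,n^2\})}$ steps, where $H_\theta$ does not depend on the payoffs.*

### δ-Safe Opponent Modeling and Signaling

Throughout, $t_0$ is a sufficiently large polynomial in $n$, $m$, $L$ and $\ln(e/\delta)$. For $t\ge t_0$, let $\hat\pi_j^t$ be the empirical distribution of player $j$'s actions in the $\lceil t^{1/3}\rceil$ rounds before $t$. All players compute the same estimates. Player $i$ models its opponents by

$$\Omega_i^t=\{y_{-i}:\|y_{-i}-\hat\pi_{-i}^t\|\le\rho_t\},\qquad\rho_t=t^{-1/7}.$$

For $t<t_0$, the model contains all profiles.

**Lemma 4.** *For any behavior of the players, there is an event $E$ of probability at least $1-\delta/3$ on which the following holds for all $t\ge t_0$. If the players in a set $J$ obey the $L$-gradual bound up to round $t$, then $\|\hat\pi_J^t-\pi_J^t\|\le\rho_t$. This holds for every choice of $\pi_J^t$ that obeys the bound.*

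We now describe operations at a *scale* θ and check that they work in self-play on $E$. They start from a publicly known $\theta/2$-secure state $z$ at a time $t\ge\max\{t_0,\theta^{-20}\}$, so that $100n\rho_t\le\theta$. They use *glides*, in which each player interpolates linearly to a new $z_i$ over $\lceil12\sqrt t\rceil$ rounds. In each round $s$ of an operation, $z_i$ then changes by at most $1/(3\sqrt s)$.

A **move** is a glide to another $\theta/2$-secure state that differs from $z$ in one player. All intermediate states are $\theta/2$-secure.

A **poll** lets every player announce a bit. To send 0, a player stays in place. To send 1, player $i$ finds a distribution $x$ on $\mathcal A_i$ with

$$u_i(x,\hat\pi_{-i}^t)\ge v_i+\theta/4,\qquad\|x-\pi_i(z)\|\ge\theta/8.\tag{2}$$

It glides to the mixture of $z_i$ and $x$ that displaces its mixed strategy by exactly $5\rho_t$, arriving at time $t'$, and then glides back. Everybody reads a 1 if $\|\hat\pi_i^{t'}-\hat\pi_i^t\|>2\rho_t$. By Lemma 4, all bits are read correctly. During a poll, the profile stays within $5n\rho_t$ of $\pi(z)$. Hence $x$, and $p_i$ if $\lambda_i>0$, earn at least $v_i+\theta/8$. All intermediate states are therefore $\theta/8$-secure.

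Call player $i$ *awake* if $\max_au_i(a,\pi_{-i}(z))\ge v_i+\theta/2$. An awake player can satisfy (2). Indeed, let $a$ be a best response and $b$ another action. Both $e_a$ and $(1-\theta/8)e_a+(\theta/8)e_b$ satisfy the first inequality. They are $\theta/4$ apart, so one of them satisfies the second.

We use two kinds of polls as tests. In both, only awake players have to send 1.

- The **step test** concerns a state $z'$ with $\|z'-z\|\le\theta/4$. Each player with $\lambda_i'>0$ sends 1 if $u_i(p_i',\hat\pi_{-i}^t)\ge v_i+\theta$, and the test passes if all these players do so. It passes whenever $z'$ is $3\theta/2$-secure. If it passes, $z'$ is $\theta/2$-secure.
- In the **gap test**, player $i$ *objects* by sending 1 if $\mathrm{gap}_i(\hat\pi^t)>5\theta$. An objector has $\mathrm{gap}_i(z)>4\theta$, and it is awake because $u_i(\pi(z))\ge v_i$. The test passes if nobody objects, and then all $\mathrm{gap}_i(z)\le6\theta$.

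### δ-Safe Equilibrium Search

Let $\theta_0$ be the largest power of $1/2$ not exceeding $\varepsilon/(16n)$, and let $\theta_k=2^{-k}\theta_0$. The players stay at $z^\star$ through round $T_0$. Stage $k$ starts at time $T_k$ and ends with a passed gap test at scale $\theta_k$. The players then hold their state until $T_{k+1}$. The times $T_k$ are specified below.

**Stage 0** finds an approximate equilibrium quickly, working at scale $\theta=\theta_0$. Starting from $J=\emptyset$, the players repeat three steps.

1. They run the gap test and end the stage if it passes.
2. Each objector $i$ joins $J$. By repeated polls, it announces the table of values $u_i(\pi(b))-v_i$ for all pure states $b$, with error at most $\theta/8$. It computes this table using $\hat\pi_j^{T_0}$ in place of the unknown $x_j^*$.
3. The players retrace their last walk, if any, to $z^\star$. They then follow the first walk in $G_\theta$, in a fixed order, that starts at $z^\star$, has at most $H_\theta$ steps and keeps the players outside $J$ at $\star$. According to the tables, this walk must be $3\theta/2$-secure and end with $\mathrm{gap}_i\le13\theta/4$ for all $i\in J$.

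**The later stages** produce exact convergence. An approximate equilibrium need not be near an exact one, so the players must be able to backtrack. They run a depth-first search on nodes $(k,c,z)$. Here $k\ge1$ is a *level*, $z\in G_{\theta_k}$ is the state, and $c\in G_{\theta_k}\cup\{\emptyset\}$ is an *anchor*. There are two kinds of candidate edges.

- An edge $(k,c,z)\to(k,c,z')$ changes one player's strategy by at most $\theta_k/4$, subject to $\|z'-c\|\le1/k^2$ if $c\ne\emptyset$. It is open if the step test at scale $\theta_k$ passes.
- An edge $(k,c,z)\to(k+1,z,z)$ is open if the gap test at scale $\theta_k$ passes.

The search starts at the root $(1,\emptyset,z^\star)$, after the last walk of stage 0 has been retraced. It marks visited nodes and tests each edge to an unmarked node once, in a fixed order. Advancing and backtracking are carried out by moves. If the search from the root $(N,\emptyset,z^\star)$ terminates, the marks are erased and it restarts from $(N+1,\emptyset,z^\star)$. Stage $k\ge1$ ends, and the search pauses, when level $k+1$ is entered for the first time.

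**Lemma 5.** *Suppose that the operations work as described. Then stage $k$ ends with a passed gap test at scale $\theta_k$ after at most $Q_k$ operations. Here $Q_k$ depends only on $n,m,\varepsilon,k$, and $Q_0=(nm/\varepsilon)^{O(n\min\{m,n^2\})}$. Moreover, the profiles played converge to a Nash equilibrium.*

With $T_{-1}=0$, set

$$T_k=\Big\lceil\max\big\{t_0,\ \theta_k^{-20},\ (40Q_k/\theta_k)^2,\ 2T_{k-1}\big\}\Big\rceil.$$

An operation that starts before $2T_k$ takes at most $40\sqrt{T_k}$ rounds. Stage $k$ therefore meets the *deadline* $(1+\theta_k)T_k$. Let $\omega_t=6\theta_k$ for $(1+\theta_k)T_k<t\le T_{k+1}$, and let $\omega_t=1$ in all other rounds. When the operations work, $\mathrm{gap}_i(\pi^t)\le\omega_t$. Since the $T_k$ grow at least geometrically and $\theta_k\to0$,

$$\sum_{t\le T}\omega_t\le T_0+8\theta_0T,\qquad\sum_{t\le T}\omega_t=o(T).\tag{3}$$

### Adaptive Strategy Update

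The opponents need not take part in the search, so each player checks that continuing is safe and worthwhile. The *regret* of strategies $y^s$ over a set of rounds is $\max_a\sum_s\big(u_i(a,a_{-i}^s)-u_i(y^s,a_{-i}^s)\big)$. The regret allowed after $t$ rounds is

$$F(t)=t_0+t^{2/3}+\sum_{s\le t}(\omega_s+2\rho_s)=o(t).$$

The fallback uses the robust best response of Wang et al. (2011),

$$\mathrm{BR}(\Omega)\in\arg\max_x\min_{y_{-i}\in\Omega}u_i(x,y_{-i}),$$

and two known online algorithms. Exponential weights has regret $O(\sqrt{T\ln m})$ for all $T$ (Cesa-Bianchi and Lugosi 2006). Coin betting restricted to $[0,1]$ (Orabona and Pál 2016; Cutkosky and Orabona 2018) chooses $\mu_t\in[0,1]$ before seeing $g_t\in[-1,1]$ and guarantees, for all sequences and all $T$,

$$\sum_{t\le T}\mu_tg_t\ge-1,\qquad\sum_{t\le T}(1-\mu_t)g_t\le O\big(\sqrt{T\ln(T+1)}\big).\tag{4}$$

> **Algorithm 1: Safe equilibrium learning for player $i$.**
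>
> 1. Follow the search. Before each round $t$, quit permanently and go to line 2 if
>    - (i) an instruction cannot be carried out, a deadline is missed, or the prescribed strategy earns less than $v_i$ against some element of $\Omega_i^t$;
>    - (ii) $S_{t-1}=\sum_{s<t}\big(u_i(\pi_i^s,a_{-i}^s)-v_i\big)<-1$; or
>    - (iii) the regret so far exceeds $F(t-1)$.
> 2. Play $(1-\mu_t)x_i^*+\mu_ty^t$, with $\mu_t$ given by (4) for $g_t=u_i(y^t,a_{-i}^t)-u_i(x_i^*,a_{-i}^t)$.
> 3. In line 2, use $y^t=\mathrm{BR}(\Omega_i^t)$ until the regret of the sequence $y^s$ exceeds $F(t-1)$. From then on, choose $y^t$ by exponential weights.

## Limits of Safe Learning

We now allow the rules to depend on the whole game. We consider slow play, which leaves an opponent room to depart from its rule while remaining $L$-gradual.

### Learnable Equilibria

**Theorem 2.** *Let $0<\delta<1/(n+1)$ and let $\pi^*$ be a Nash equilibrium. There exist δ-safe rules whose joint play is slow and converges to $\pi^*$ with probability at least $1-\delta$ if and only if some safe path ends at $\pi^*$.*

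Safety thus selects a set of equilibria, which is nonempty by Lemma 1 and does not depend on $L$ or δ. The selection can be strict. Consider a stag hunt in which hare pays $1/10$, while stag pays 1 against stag and 0 against hare. A player can safely put weight on stag only if the other already puts weight at least $1/10$ on it. No safe path leaves the hare equilibrium, although the stag equilibrium is both payoff dominant and risk dominant.

### Games with Many Players

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $n=4N+2$ with $N\ge1$, some $n$-player game with two actions per player has the following property. Every continuous curve that starts at a maximin profile, keeps $u_i\ge v_i$ for all $i$, and ends with $\mathrm{gap}\le\varepsilon_0$ has length at least $2^N$.*

*Consequently, under any δ-safe rules, the probability that for some $T<4^N/(nL)^2$ the play is slow up to round $T$ and $\mathrm{gap}(\pi^T)\le\varepsilon_0$ is at most $n\delta$.*

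Take two actions per player, constant $L$, accuracy $\varepsilon_0$ and $\delta=1/(4n)$. The worst-case time of safe, slow learning then lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. The lower bound does not come from computation or from unknown payoffs. Without the safety requirement, players who know the game can play an equilibrium from the first round.

## Conclusions

Safety in every round against gradual opponents is compatible with vanishing average regret, bounded total risk, and uncoupled convergence to Nash equilibrium in all finite normal-form games. Under slow play, safe paths determine which equilibria can be learned. For a fixed number of players, polynomially many rounds suffice for an approximate equilibrium, while exponential dependence on the number of players is unavoidable.

The rule establishes what is possible and is not meant for direct use. Its exponents are large, it relies on shared signaling conventions, and its regret bound is weaker than the $O(\sqrt{T\ln T})$ bound of Wang et al. for stationary opponents. It also requires complete actions to be observed, so it does not cover stochastic games in which only the visited states are seen.

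## Derivation of the Path Lemmas

**Proof of Lemma 1.** For $\theta\in[0,2]$, define a finite game $\Gamma_\theta$ on the actions $\mathcal A_i\cup\{\star\}$. At a state $z$, an action $a\in\mathcal A_i$ pays $u_i(a,\pi_{-i}(z))$, and $\star$ pays the constant $v_i+\theta$.

Let $z$ be an equilibrium of $\Gamma_\theta$, and let $b_i=\max_au_i(a,\pi_{-i}(z))$. If $\lambda_i>0$, then $p_i$ earns $b_i\ge v_i+\theta$. Hence $z$ is θ-secure. If $\lambda_i<1$, then $b_i\le v_i+\theta$, while $x_i^*$ earns at least $v_i$ in the original game. In all cases, $\mathrm{gap}_i(z)\le(1-\lambda_i)\theta$.

The equilibria of $\Gamma_\theta$ are the fixed points of Nash's map, which is jointly continuous in $(\theta,z)$. Browder's theorem (1960) states that, for a continuous map $\Phi:[0,2]\times X\to X$ with $X\subset\mathbb R^d$ nonempty, compact and convex, the set $\{(\theta,z):\Phi(\theta,z)=z\}$ has a connected component meeting both $\theta=0$ and $\theta=2$.

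In our case this set is semialgebraic. Any two points of one of its components are therefore joined by a continuous semialgebraic curve (Bochnak, Coste, and Roy 1998, Chapter 2). In $\Gamma_2$ the action $\star$ is strictly dominant, so the only equilibrium is $z^\star$. Follow a curve from $(2,z^\star)$ until θ first vanishes. ∎

**Proof of Lemma 2.** Sample states $z^0,\dots,z^R$ along the curve, including its endpoints, with consecutive distances at most $\theta/16$. Pass from $z^{r-1}$ to $z^r$ through the hybrids

$$(z_1^r,\dots,z_j^r,z_{j+1}^{r-1},\dots,z_n^{r-1}),\qquad j=1,\dots,n.\tag{5}$$

Each player's strategy in a hybrid comes from a $2\theta$-secure state at distance at most $\theta/16$. The hybrids are therefore σ-secure, with $\sigma=2\theta-\theta/16$. After rounding, they are $(2\theta-\theta/8)$-secure and within $\theta/8$ of the curve. The steps have length at most $3\theta/16$. ∎

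**Proof of Lemma 3.** Follow the curve of Lemma 1 until $\theta(s)$ first equals $2\theta$. Form the σ-secure hybrids (5), repeating the last sample so that $z^R=z^{R-1}$.

For $1\le r<R$, the vector $z_j^r$ occurs in exactly $n$ hybrids. With all other vectors fixed, the σ-security of these hybrids amounts to $n^2$ linear inequalities on $z_j^r$. They define a nonempty polytope within the simplex, and a vertex of this polytope has at most $n^2+1$ nonzero coordinates. Replace $z_j^r$ by such a vertex. Every hybrid remains σ-secure. We can therefore do this in turn for all $j$ and all $1\le r<R$, leaving $z^0$ and $z^R$ unchanged.

Now round all states. The resulting walk is $7\theta/4$-secure and ends with all gaps at most $2\theta+\theta/16$. Except in its last $n$ states, each $p_i$ has at most $d=\min\{m,n^2+1\}$ nonzero coordinates. There are at most $(m^d(K+1)^{d+1})^n$ such grid states. Erasing loops leaves at most $H_\theta=(m^d(K+1)^{d+1})^n+n$ steps. ∎

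## Derivation of the Learning Guarantees

**Proof of Lemma 4.** Let $E$ be the event that, for all $t\ge t_0$, $j$ and $a$, the frequency $\hat\pi_j^t(a)$ is within $\rho_t/(2nm)$ of the average of $\pi_j^s(a)$ over the same window. By the Azuma–Hoeffding inequality,

$$\Pr(E^c)\le\sum_{t\ge t_0}2nm\exp\Big(-\frac{t^{1/21}}{2n^2m^2}\Big)\le\delta/3.$$

On $E$, the total sampling error is at most $\rho_t/2$. The strategy of a gradual player in round $t$ is within $3Lt^{-1/6}$ of its window average. Finally, $3nLt^{-1/6}\le\rho_t/2$ for $t\ge t_0$. ∎

**Proof of Lemma 5.** *Stage 0.* Apply Lemma 3 to the game in which the payoffs of the players outside $J$ are replaced by constants, keeping the same $x_j^*$. Security forces these players to stay at $\star$. The tables determine the payoff of each $p_i$ above $v_i$ to within $\theta/8$, and each gap to within $\theta/4$. Hence the walk required in step 3 exists.

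Any walk that meets the requirements is truly $\theta/2$-secure and ends with $\mathrm{gap}_i\le4\theta$ for $i\in J$. No member of $J$ objects at its end. Each failed gap test therefore enlarges $J$, and at most $n$ tests fail. We can take

$$Q_0=O\big(nH_{\theta_0}+n(m+1)^n\ln(1/\theta_0)\big).$$

*Length of the later stages.* By induction, the state of every visited node of level $k$ is $\theta_k/2$-secure, as the operations require. Call an edge of the first kind *certain* if $z'$ is $3\theta_k/2$-secure. Call an edge of the second kind *certain* if all $\mathrm{gap}_i(z)\le4\theta_k$. Certain edges pass their tests. If the search from a root terminates, its visited nodes therefore form a finite set that is closed under certain edges.

Let $s_k$ be the first parameter in Lemma 1 with $\theta(s_k)=2\theta_k$. Lemma 2, applied on $[0,s_N]$, gives a path of certain edges from root $N$ to level $N+1$. Each level has finitely many nodes, so the search from root $N$ reaches level $N+1$ before it can terminate. Stage $k$ thus uses only roots and levels up to $k$, and it ends with a passed gap test at scale $\theta_k$. For each root, every candidate edge costs at most one test and two moves. This gives a bound $Q_k$ that does not depend on the payoffs.

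*Some search never terminates.* The Łojasiewicz inequality (Bochnak, Coste, and Roy 1998, Chapter 2) states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$. Take $f(s)=\theta(s)$ and $g(s)=\operatorname{diam}z([s,1])$. It follows that $\operatorname{diam}z([s_{k-1},1])$ decays exponentially in $k$. Choose $N$ such that

$$\operatorname{diam}z([s_{k-1},1])+\theta_k\le1/k^2\quad\text{for all }k>N.$$

Let $c_k$ be the rounding of $z(s_{k-1})$ in $G_{\theta_{k-1}}$. We have already found a certain path from root $N$ to $(N+1,c_{N+1},c_{N+1})$.

For $k>N$, the states $c_k$ and $z(s_{k-1})$ are $3\theta_k$-secure and at most $\theta_k/8$ apart. The segment between them is therefore $2\theta_k$-secure. Apply Lemma 2 to this segment followed by $z([s_{k-1},s_k])$. We obtain a walk from $c_k$ to $c_{k+1}$ that stays within $1/k^2$ of $c_k$ and whose steps are certain edges. The gaps at $c_{k+1}$ are at most $3\theta_k$, so the edge to the next level is also certain. Thus an infinite certain path leaves root $N$, and the search from some root never terminates.

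*Convergence.* In that search, call a node *permanent* if it is never removed from the stack. The root is permanent. Every permanent node has a permanent child, because it has finitely many candidate edges. The permanent nodes thus form an infinite branch, whose levels are unbounded.

Suppose that this branch enters level $k+1$ at the node $(k+1,c,c)$. Then all $\mathrm{gap}_i(c)\le6\theta_k$. Every node visited later is a descendant of this node. By the anchor constraints, its state is within $\sum_{j>k}j^{-2}\le1/k$ of $c$. Moves stay in this ball, and polls displace the profile by at most $5n\rho_t\to0$. As $k$ is arbitrarily large, the profiles form a Cauchy sequence whose limit has zero gap. ∎

**Proof of Theorem 1.** We use one more concentration bound. Let $y^s$ be strategies of player $i$ on a set of rounds, both determined by the past. For each action, the difference between the realized regret and the sum of its conditional expectations is a martingale with increments in $[-2,2]$. Hence, except with probability $\sum_{t\ge t_0}m\exp(-t^{1/3}/8)\le\delta/(3n)$, the regret up to every time $t$ is at most

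$$t_0+t^{2/3}+\sum_{s\le t}\mathrm{gap}_i(y^s,\pi_{-i}^s),\tag{6}$$

where the sum is over the chosen rounds.

*Part (a).* On $E$, we have $\pi_{-i}^t\in\Omega_i^t$ for all $t$. Check (i) makes every round before quitting safe. After quitting, $\mathrm{BR}(\Omega_i^t)$ earns at least $v_i$, and its gap is at most $2\rho_t$ for $t\ge t_0$. When (6) holds, the player never switches to exponential weights. Its strategy is then a mixture of two strategies that each earn at least $v_i$.

*Part (b).* Before quitting, $S_t\ge-2$ and the regret is at most $F(T)+1$. After quitting, (4) shows that the player loses at most 1 relative to $x_i^*$. The sequence $y^t$ has regret at most $F(T)+1+O(\sqrt{T\ln m})$. By (4), the player loses at most $O(\sqrt{T\ln(T+1)})$ relative to this sequence. Adding these bounds proves the claim.

*Part (d).* Let τ be the first round in which some player quits, and let $z^t$ be the prescribed state. On $E$, Lemma 4 applies to the prescribed profiles up to and including τ. By induction, all operations work up to that time, and $z^t$ is $\kappa_t$-secure for

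$$\kappa_t=t^{-1/20}/8.$$

For $t\ge t_0$ we have $2\rho_t\le\kappa_t$, and before $t_0$ the players use maximin strategies. Thus check (i) cannot cause a player to quit. When (6) holds for all players, check (iii) cannot do so either, because $\mathrm{gap}_i(\pi^t)\le\omega_t$.

It remains to treat check (ii). Fix $i$, and let $\lambda_t,p^t$ describe $z_i^t$ for $t<\tau$. Put

$$Y_t=\lambda_t\big(u_i(p^t,a_{-i}^t)-v_i\big),\qquad D_t=\sum_{s\le t}\kappa_s\lambda_s,$$

and let $\bar Y_t$ be the conditional mean of $Y_t$. Then $S_t\ge\sum_{s\le t}Y_s$ and $|Y_t-\bar Y_t|\le\lambda_t$. On $E$, we also have $\bar Y_t\ge\kappa_t\lambda_t$.

The weight $\lambda_t$ vanishes through round $t_0$ and changes by at most $1/(3\sqrt t)$ per round. Therefore $\lambda_s\ge\lambda_t/2$ for $t-\lambda_t\sqrt t\le s\le t$, which gives $D_t\ge\kappa_t\lambda_t^2\sqrt t/2$. Rearranging,

$$\lambda_t\le\xi\kappa_t\sqrt{D_t},\qquad\xi=32\,t_0^{-7/40}.$$

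Consider the martingale $Z_t=\sum_{s\le t,\,s<\tau}(Y_s-\bar Y_s)/(1+D_s)$. Its increments have predictable bounds whose squares sum to

$$\sum_{s<\tau}\frac{\lambda_s^2}{(1+D_s)^2}\le\xi\sum_{s<\tau}\frac{D_s-D_{s-1}}{(1+D_s)^{3/2}}\le2\xi.$$

By the maximal Azuma–Hoeffding inequality, $\sup_t|Z_t|\le1/4$ except with probability $2e^{-1/(64\xi)}\le\delta/(3n)$. Summation by parts then gives $\sum_{s\le t}(Y_s-\bar Y_s)\ge-(1+D_t)/2$ for $t<\tau$. On $E$, it follows that $S_t\ge D_t-(1+D_t)/2\ge-1/2$.

With probability at least $1-\delta$, nobody ever quits. The play is then slow and safe, and it converges by Lemma 5. By (3), the total gap up to $T$ is at most $nT_0+\varepsilon T/2$. We can take $T^*=2nT_0/\varepsilon$.

*Part (c).* Give each opponent a constant payoff, and let its stationary strategy be its chosen $x_j^*$. Apply part (d) to this game. On the event of part (d), every state is secure with a positive margin, so these opponents have $\lambda_j=0$ forever. Self-play and play against the stationary opponents can therefore be coupled to agree on that event. In the limit, player $i$ is best responding. ∎

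## Derivation of the Limits

**Lemma 6.** *Suppose that all players use δ-safe rules. Then $\pi^1$ is a maximin profile. With probability at least $1-n\delta$, for every $t$ such that the play is slow up to round $t+1$, the segment from $\pi^t$ to $\pi^{t+1}$ is $L/(3\sqrt t)$-robust.*

**Proof.** If $\pi_i^1$ were not maximin, stationary opponents could make round 1 unsafe with probability one.

Fix $i$. Call round $t+1$ *exposed* if $\pi_i^{t+1}$ earns less than $v_i$ against some $y_{-i}$ with $\|y_j-\pi_j^t\|\le L/\sqrt t$ for all $j\ne i$. The opponents can determine this from the history. Let them follow their rules, with two exceptions. In the first exposed round they switch permanently to such a $y_{-i}$. If, before that, one of their rules would violate the $L$-gradual bound, they all freeze.

These opponents are $L$-gradual, and the play agrees with the original play until an exception occurs. Hence the probability that the original play is slow up to some round $t$ and round $t+1$ is exposed is at most δ. Exclude these events for all $n$ players.

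Let $y_{-i}$ be within $L/(3\sqrt t)$ of a point of the segment. Each $y_j$ is then within $L/\sqrt t$ of $\pi_j^t$ and, for $t\ge2$, within $L/\sqrt{t-1}$ of $\pi_j^{t-1}$. Both $\pi_i^{t+1}$ and $\pi_i^t$ therefore earn at least $v_i$ against $y_{-i}$, and so do their mixtures. ∎

**Proof of Theorem 2.** Suppose that the rules exist. Since $1-\delta>n\delta$, some play is slow, converges to $\pi^*$ and satisfies the conclusion of Lemma 6. Its linear interpolation, reparametrized to $[0,1]$, is a safe path.

Conversely, take a safe path to $\pi^*$. The segment between two $r$-robust profiles at distance at most $r/2$ is $r/2$-robust. We may therefore replace the path by an inscribed polygon that has finitely many segments on each $[0,s]$, $s<1$, and converges to $\pi^*$.

The players hold its first profile through round $t_0$. Before each segment, they wait until it is $2\rho_t$-robust. They then traverse it slowly, which takes finite time because $\sum_t1/\sqrt t=\infty$. A player reverts permanently to a maximin strategy if its prescribed strategy earns less than $v_i$ against some element of $\Omega_i^t$. By Lemma 4, these rules are δ-safe, and on $E$ nobody reverts in their joint play. ∎

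**Proof of Theorem 3.** *The game.* Take a Hamiltonian path of $\{0,1\}^N$ starting at zero. Replace each coordinate by four copies, which are flipped one after another. This gives a path $P=(w^0,\dots,w^M)$ in $\{0,1\}^{4N}$ with $M=4(2^N-1)$. Its Hamming distances satisfy

$$\operatorname{dist}(w^k,w^l)\ge\min\{|k-l|,4\}.\tag{7}$$

Indeed, along one edge or two consecutive edges of the original path, the distance is $|k-l|$. Any other two edges are disjoint, so they differ in a coordinate that is constant on both.

There are $4N$ *bit players*, who jointly choose $x\in\{0,1\}^{4N}$, and two *guards*, who each choose *in* or *out*. Let $c>0$ be a sufficiently small absolute constant. All constants in $O(\cdot)$ below are independent of $c$ and $N$.

A guard that is out receives 0. A guard that is in receives $c$ if $x=w^0$, or if $x\in P$ and the other guard is in. Otherwise it receives $-1$.

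Let $h_i(x)=1$ if $x=w^k$ for some $k\ge1$ and bit $i$ is the one changed from $w^{k-1}$ to $w^k$. Let $h_i(x)=0$ otherwise. The payoff of bit player $i$ is:

| Guards | Payoff |
|---|---|
| both in | $\mathbf 1[x\in P]+c^2h_i(x)$ |
| exactly one out | $\mathbf 1[x\in P]-h_i(x)$ |
| both out | $-x_i$ |

Payoffs lie in $[-1,2]$, and rescaling them to $[0,1]$ divides gaps by 3. We work before rescaling and set $\eta=c^{10}$ and $\varepsilon_0=\eta/3$. All security values are 0. In the only maximin profile, both guards are out and $x=w^0$. Call a profile *admissible* if all its payoffs are nonnegative.

*Admissible profiles lie near the path.* If both guards are surely out, admissibility forces $x=w^0$. Otherwise some guard earns at least 0 from being in. In either case, $\Pr(x\notin P)\le c$.

Draw $x,x'$ independently from the bit players' strategies. Given the unordered pairs $\{x_i,x_i'\}$, the point $x$ is uniform on a subcube of dimension $\operatorname{dist}(x,x')$. By (7), $P$ contains no square, so it misses at least a quarter of every subcube of dimension two or more. Hence $\Pr(\operatorname{dist}(x,x')\ge2)\le4c$.

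With probability at least $1-6c$, both points are in $P$ and at distance at most one. Thus some set $\{w^{l-1},w^l,w^{l+1}\}$, truncated at the ends of $P$, has probability at least $1-6c$. If it has three elements, the two bits that vary in it both differ from $w^l$ with probability at most $6c$. By independence, one of them differs with probability at most $\sqrt{6c}$. Therefore some $k\in\{0,\dots,M-1\}$ satisfies

$$\Pr\big(x\in\{w^k,w^{k+1}\}\big)\ge1-3\sqrt c.$$

Call such a $k$ a *position* of the profile. Two admissible profiles at distance at most 1 have total variation distance at most $1/2$, so their positions differ by at most one. The maximin profile has position 0. We show next that an admissible profile with $\mathrm{gap}\le\eta$ can only have position $M-1$.

*No approximate equilibrium occurs before the end.* Suppose that such a profile has a position $k\le M-2$. Let $A,B,C$ be the bits changed in the three steps from $w^{k-1}$ to $w^{k+2}$. Let $\alpha,\beta,\gamma$ be the probabilities of their new values. If $k=0$, omit $A$ and set $\alpha=1$. Then $1-\alpha\le3\sqrt c$ and $\gamma\le3\sqrt c$.

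Let $q_1,q_2$ be the probabilities that the guards are out. Put $\nu=q_1q_2$ and $q=q_1+q_2-\nu$. We repeatedly use the fact that if one action of player $i$ is better than the other by $\Delta>0$, the worse action has probability at most $\mathrm{gap}_i/\Delta$.

**Case 1: $\Pr(x=w^0)\ge1/2$.** Then $k=0$ and $\beta\le1/2$. For every bit other than $B$ and $C$, the advantage of 0 over 1 equals 1 whenever $x\in\{w^0,w^1\}$. For $C$, it equals 1 at $w^0$ and is at least $-c^2$ at $w^1$. All bits other than $B$ thus prefer 0 by at least $1/4$, and they are all 0 with probability $1-O(\eta)$.

The advantage of 1 for $B$ is therefore

$$\Delta_B=c^2(1-q)-q+O(\eta).$$

Since $\beta\le1/2$, we have $\Delta_B\le2\eta$ and hence $q\ge c^2/2$. Some guard is out with probability at least $c^2/4$, so its payoff from being in is at most $4\eta/c^2$. That payoff is also at least $c-(1+c)\beta q-O(\eta)$. It follows that $\beta q\ge c/2$, so both β and $q$ are at least $c/2$. Then $\Delta_B\le-c/4$ and $\mathrm{gap}_B\ge c^2/8>\eta$, a contradiction.

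**Case 2: $\Pr(x=w^0)<1/2$.** Some guard, say the first, is in with positive probability. Admissibility gives $q_2\le2c$. The second guard is then also in with positive probability, which gives $q_1\le2c$. In particular, $\nu\le2cq$.

Each bit other than $A,B,C$ prefers its value in $w^k$ by at least $1/2$, because flipping it at $w^k$ or $w^{k+1}$ leaves $P$. All these bits have that value with probability $1-O(\eta)$. By (7), the subcube spanned by $A,B,C$ meets $P$ only in $w^{k-1},\dots,w^{k+2}$. With $\phi=c^2(1-q)-(q-\nu)$, the advantages of the new values are

$$\begin{aligned}
\Delta_A&=\phi(1-\beta)(1-\gamma)+\beta+O(\nu+\eta),\\
\Delta_B&=\phi\alpha(1-\gamma)-(1-\alpha)(1-\gamma)+\alpha\gamma+O(\nu+\eta),\\
\Delta_C&=\phi\alpha\beta-(1-\beta)+O(\nu+\eta).
\end{aligned}$$

Suppose that $|\phi|>K_0(\nu+\sqrt\eta)$ for a large absolute constant $K_0$. An action with a disadvantage of at least $|\phi|/2$ then has probability at most $2\eta/|\phi|\le2|\phi|/K_0^2$.

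- If $\phi>0$, then $\Delta_A\ge\phi/2$, so $1-\alpha\le2\phi/K_0^2$. This gives $\Delta_B\ge\phi/2$ and $1-\beta\le2\phi/K_0^2$. In turn, $\Delta_C\ge\phi/2$, which contradicts $\gamma\le3\sqrt c$.
- If $\phi<0$, then $\Delta_C\le-|\phi|/2$, so $\gamma\le2|\phi|/K_0^2$. This gives $\Delta_B\le-|\phi|/2$ and $\beta\le2|\phi|/K_0^2$. For $k=0$, this contradicts $\Pr(x=w^0)<1/2$. For $k>0$, it gives $\Delta_A\le-|\phi|/2$, which contradicts $\alpha\ge1-3\sqrt c$.

Hence $|\phi|=O(cq+c^5)$. By the definition of φ, this implies $c^2/2\le q\le2c^2$, and so $\nu$ and $|\phi|$ are $O(c^3)$. The inequalities $(1-\alpha)\Delta_A\le\eta$ and $-\gamma\Delta_C\le\eta$ now yield

$$\Pr(x\notin P)\le(1-\alpha)\beta+(1-\beta)\gamma+O(\eta)=O(c^3).$$

Each guard therefore earns at least $c-2q-O(c^3)\ge c/2$ from being in. Thus $q\le2\eta/c<c^2/2$, a contradiction.

*The bound.* Cut a curve as in the theorem into pieces of length at most 1. The position increases by at most one per piece and must go from 0 to $M-1$. The curve therefore has length at least $M-2\ge2^N$.

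By Lemma 6, except with probability $n\delta$, the linear interpolation of every slow initial play is admissible and starts at the maximin profile. Its length up to round $T$ is at most $\sum_{t<T}nL/(3\sqrt t)\le nL\sqrt T$. Reaching $\mathrm{gap}\le\varepsilon_0$ thus requires $T\ge4^N/(nL)^2$. ∎
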